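\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\co}{co}
\newcommand{\MCL}{\ensuremath{\mathsf{MCL}}}
\newcommand{\CL}{\ensuremath{\mathsf{CL}}}
\newcommand{\IA}{\ensuremath{\mathsf{IA}}}
\newcommand{\Det}{\ensuremath{\mathsf{Det}}}
\newcommand{\setP}{\mathcal P}
\newcommand{\lattice}{\mathscr L_N}
\newcommand{\half}{\tfrac12}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.5em,itemsep=2pt}

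\title[Counting coatoms between MCL and CL]{Counting Coatoms between MCL and CL:\\
Finite Witnesses and Partition-Free Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a fixed number $k\ge2$ of agents, we count the serial coatoms in
the lattice of logics between minimal coalition logic (\MCL) and
classical coalition logic (\CL) by the size of their smallest finite
witness. For each of the three possible kinds of serial coatom, Wang
and Dou constructed one example for every prime size at least five.
We prove that the number of coatoms of a given kind whose smallest
witness has $n$ states is
$2^{(c+o(1))n\binom{n}{\lfloor n/2\rfloor}}$. The constant $c$ is
$2^k-1$ if independence and determinism both fail, $2^k-2$ if only
independence fails, and $q(k)$ if only determinism fails. Here $q(k)$
is the largest number of coalitions of worth $1/2$ in a superadditive
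game with worths $0$, $1/2$ and $1$. If $k\le3$,
$k\equiv1\pmod3$, or $k\ge18$, it equals Kleitman's bound for
families without two disjoint sets and their union. We also show that
game forms with $k$ players and $n$ outcomes have
$2^{(q(k)+o(1))\binom{n}{\lfloor n/2\rfloor}}$ distinct effectivity
functions. For $k=3m+1$, almost all of these obey a law of thirds:
on average over rankings of the outcomes, a coalition can veto almost
none, about half, or almost all of them, according as it has at most
$m$, between $m+1$ and $2m+1$, or at least $2m+2$ members.
\end{abstract}

\maketitle

\section{Introduction}

A formula of coalition logic records which sets of outcomes a group of
agents can secure. The classical system \CL\ of Pauly
\cite{Pauly2002} builds in three assumptions about games: seriality
(Ser), independence of agents (IA), and determinism (Det). The minimal
system \MCL\ of Li and Ju \cite{LiJu2025} drops all three. Wang and
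Dou \cite{WangDou2026} began the study of the lattice $\lattice$ of
logics between the two systems, for a finite set $N$ of at least two
agents. They showed that exactly one coatom of $\lattice$ omits Ser.
The others are of three kinds, according as they omit IA, Det, or
both. For each kind and each prime $p\ge5$, and in some cases for
smaller primes, they built a cyclic game with $p$ states whose algebra
$\mathbf A$ \emph{witnesses} a coatom, in the sense that the coatom is
$\CL\cap\Th(\mathbf A)$. They asked whether there are other serial
coatoms, and whether the finite simple critical algebras behind their
construction can be classified \cite[Problem~7.2]{WangDou2026}.

We determine how many coatoms any construction from finite games can
produce. Fix $k=|N|\ge2$ and put
\[
M_n=\binom n{\lfloor n/2\rfloor}.
\]
The \emph{order} of a coatom is the least number of states in a finite
witness, if there is one. For $\Sigma\subsetneq\{\IA,\Det\}$, let
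$\co_\Sigma(n)$ count the serial coatoms of order $n$ that contain
the schemes in $\Sigma$ and omit the rest of $\{\IA,\Det\}$. Our
main result is
\begin{equation}\label{eq:intro-main}
\log_2\co_\Sigma(n)=(c_\Sigma+o(1))\,nM_n\qquad(n\to\infty)
\end{equation}
(Theorem~\ref{thm:coatoms}), with the following constants.
\begin{center}
\small
\begin{tabular}{@{}lccccc@{}}
\toprule
Schemes contained & $c_\Sigma$ & $k=2$ & $k=3$ & $k=4$ & $k=7$\\
\midrule
neither IA nor Det & $2^k-1$ & 3 & 7 & 15 & 127\\
Det but not IA & $2^k-2$ & 2 & 6 & 14 & 126\\
IA but not Det & $q(k)$ & 2 & 4 & 10 & 91\\
\bottomrule
\end{tabular}
\end{center}
Thus each kind grows doubly exponentially, and primality of $n$ plays
no role. The lower bound is attained by algebras that, like the cyclic
examples, are simple and have a two-element algebra as their only
proper subalgebra. Almost all coatoms of order $n$ have no
axiomatization of subexponential length, and need exponentially many
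actions in every $n$-state witness (Corollary~\ref{cor:size}).

The constant in the last row measures the cost of independence. It is
the largest number of coalitions on which a superadditive function
$v:\setP(N)\to\{0,\half,1\}$ takes the value $\half$. These
coalitions form a \emph{partition-free} family: no member is the
union of two disjoint members. The largest such families were found by
Kleitman \cite{Kleitman1968} and by Frankl and Kupavskii
\cite{FranklKupavskii2019}. Their theorems, with two small cases
checked by hand, give
\[
q(k)=\sum_{j=m+1}^{2m+1}\binom kj,\qquad m=\lfloor k/3\rfloor,
\]
whenever $k\le3$, $k\equiv1\pmod3$, or $k\ge18$
(Proposition~\ref{prop:q}). Formula~\eqref{eq:intro-main} itself
holds for every $k\ge2$ and does not depend on those theorems.

The proof passes through a question about game forms. Effectivity
functions, introduced by Moulin and Peleg \cite{MoulinPeleg1982}, list
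the sets of outcomes that each coalition can force. We show that game
forms with $k$ players and outcomes in a fixed $n$-element set have
\[
2^{(q(k)+o(1))M_n}
\]
distinct effectivity functions (Theorem~\ref{thm:dedekind}). This is
an analogue for games of Kleitman's estimate $2^{(1+o(1))M_n}$ in
Dedekind's problem on monotone Boolean functions \cite{Kleitman1969}.
The proof also describes a typical effectivity function. Rank the
outcomes at random, and call the expected fraction that a coalition
can exclude from the bottom of the ranking its \emph{veto power}. If
$k=3m+1$, then in almost every effectivity function of a game form
the veto power of $C$ is close to
\[
0\ \text{ if }|C|\le m,\qquad
\half\ \text{ if }m+1\le|C|\le2m+1,\qquad
1\ \text{ if }|C|\ge2m+2.
\]
For all other $k\ge18$ the same holds with at most four coalition
sizes left out (Theorem~\ref{thm:thirds}).

Several ingredients come from earlier work. We take the passage from
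critical algebras to coatoms, which rests on J\'onsson's lemma
\cite{Jonsson1967}, from \cite{WangDou2026}. Our count of upward closed
families uses the container method of Kleitman and Winston
\cite{KleitmanWinston1982} together with Lubell's random chains
\cite{Lubell1966}. Balogh, Treglown and Wagner
\cite{BaloghTreglownWagner2016} gave a container proof of Kleitman's
estimate, and Lemma~\ref{lem:containers} is a weighted form of that
estimate. Our lower bound perturbs effectivity functions defined by
veto quotas, which are standard in social choice \cite{Moulin1983}.
Enumeration has been studied for classes of simple games as the number
of voters grows \cite{KurzTautenhahn2013}, but we know of no earlier
asymptotic count of effectivity functions. The new steps are the
reduction of independence to a finite extremal problem
(Lemma~\ref{lem:chain}) and a way to force criticality at negligible
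cost in the count (Construction~\ref{con:critical}).

Section~\ref{sec:witnesses} describes finite witnesses state by state,
and Section~\ref{sec:constants} treats the constant $q(k)$. The upper
and lower bounds are proved in Sections~\ref{sec:upper}
and~\ref{sec:lower}. Section~\ref{sec:thirds} gives the typical
structure, and Section~\ref{sec:scope} lists what remains open.

\section{Finite witnesses and effectivity functions}\label{sec:witnesses}

Throughout, $N$ is a fixed set of $k\ge2$ agents, its subsets are
\emph{coalitions}, and $W$ is a set with $n$ elements. An
\emph{upset} is a family of subsets of $W$ closed under supersets.
Logarithms are binary. Asymptotic notation refers to $n\to\infty$,
and implied constants may depend on $k$.

Formulas use propositional variables, Boolean connectives, and a unary
operator $[C]$ for each coalition $C$. A \emph{coalition algebra} is
a Boolean algebra with unary operations $f_C$, interpreting $[C]$,
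such that
\begin{equation}\label{eq:mcl}
\begin{gathered}
f_C(0)=0,\qquad f_C(x)\le f_\varnothing(1),\qquad
f_C(x)\le f_D(x)\quad(C\subseteq D),\\
f_\varnothing(\neg x\vee y)\wedge f_C(x)\le f_C(y).
\end{gathered}
\end{equation}
It is \emph{classical} if it also satisfies
\begin{align}
f_C(1)&=1,\tag{Ser}\\
f_C(x)\wedge f_D(y)&\le f_{C\cup D}(x\wedge y)
\qquad(C\cap D=\varnothing),\tag{IA}\\
f_C(x\vee y)&\le f_C(x)\vee f_N(y).\tag{Det}
\end{align}
We use the same names for the corresponding axiom schemes, and write
$\Th(\mathbf A)$ for the set of formulas that always take the value
$1$ in $\mathbf A$. Then \MCL\ is the common theory of all coalition
algebras and \CL\ is that of the classical ones. The members of
$\lattice$ are the theories of the varieties between these two classes
\cite[Proposition~3.1]{WangDou2026}. A \emph{coatom} is a maximal
member of $\lattice\setminus\{\CL\}$.

\begin{definition}
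A coatom $K$ is \emph{serial} if it contains Ser. Its \emph{kind} is
then the set $\Sigma\subsetneq\{\IA,\Det\}$ of further schemes that it
contains. An \emph{$n$-state witness} for $K$ is a finite coalition
algebra $\mathbf A$ with $n$ atoms such that
$K=\CL\cap\Th(\mathbf A)$. The least such $n$ is the \emph{order} of
$K$. We write $\co_\Sigma(n)$ for the number of serial coatoms of
kind $\Sigma$ and order $n$.
\end{definition}

A witness satisfies exactly those of Ser, IA, and Det that its coatom
contains. We shall obtain witnesses from the following criterion.

\begin{lemma}[{Wang and Dou \cite[Lemmas~3.3 and~4.8]{WangDou2026}}]
\label{lem:WD}
Let $\mathbf A$ be a finite simple nonclassical coalition algebra all
of whose proper subalgebras are classical. Then
$\CL\cap\Th(\mathbf A)$ is a coatom of $\lattice$. Nonisomorphic
algebras with these properties give different coatoms.
\end{lemma}

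\begin{definition}\label{def:effectivity}
An \emph{effectivity function} on $W$ assigns an upset $E(C)$ to each
coalition $C$ so that:
\begin{enumerate}
\item $\varnothing\notin E(C)$, and $E(C)\subseteq E(D)$ whenever
$C\subseteq D$;
\item there is a set $R\subseteq W$, the \emph{range} of $E$, such
that $E(\varnothing)=\{X:R\subseteq X\}$, and $X\in E(C)$ implies
$X\cap R\in E(C)$.
\end{enumerate}
It \emph{satisfies IA} if $X\cap Y\in E(C\cup D)$ whenever
$X\in E(C)$, $Y\in E(D)$, and $C\cap D=\varnothing$. It
\emph{satisfies Det} if $E(N)=\{X:X\cap R\ne\varnothing\}$. For
$\Sigma\subseteq\{\IA,\Det\}$, let $e_\Sigma(n)$ be the number of
effectivity functions on $W$ satisfying every member of $\Sigma$.
\end{definition}

The functions satisfying both IA and Det are called \emph{playable}.
Since $W$ is finite, they are exactly the effectivity functions of
game forms with outcomes in $W$ \cite{Moulin1983,Pauly2002}; see also
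\cite{BorosEtAl2010}.

\begin{lemma}[Statewise description]\label{lem:statewise}
The formula
\begin{equation}\label{eq:statewise}
f_C(X)=\{s\in W:X\in E_s(C)\}
\end{equation}
gives a bijection between families $(E_s)_{s\in W}$ of effectivity
functions on $W$ and coalition algebras on $\setP(W)$ satisfying Ser.
The algebra satisfies IA, or Det, if and only if every $E_s$ does.
\end{lemma}
\begin{proof}
Start with an algebra satisfying Ser, define $E_s$ by
\eqref{eq:statewise}, and put $E=E_s$. The first line of
\eqref{eq:mcl} gives Definition~\ref{def:effectivity}(i). The second
line says that
\begin{equation}\label{eq:mg}
(W\setminus X)\cup Y\in E(\varnothing)\ \text{ and }\ X\in E(C)
\quad\Longrightarrow\quad Y\in E(C).
\end{equation}
As $W\in E(\varnothing)$, every $E(C)$ is an upset. Taking
$C=\varnothing$ shows that $E(\varnothing)$ is a filter, so it has a
least member $R$. Taking $Y=X\cap R$ gives the rest of (ii).

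Conversely, an effectivity function has $W\in E(C)$ for every $C$.
It satisfies \eqref{eq:mg} because the first premise means
$X\cap R\subseteq Y$. Hence \eqref{eq:statewise} defines a coalition
algebra satisfying Ser.

The statement about IA is immediate. The inequality Det holds at $s$
precisely when $X\cup Y\in E(C)$ implies $X\in E(C)$ or $Y\in E(N)$.
With $C=\varnothing$ and $X=W\setminus Y$, this puts every set meeting
$R$ in $E(N)$; by (i) and (ii), no other set lies there. Conversely,
suppose $E(N)$ consists of the sets meeting $R$, and let
$X\cup Y\in E(C)$ and $Y\notin E(N)$. Then
$(X\cup Y)\cap R\subseteq X$, so $X\in E(C)$.
\end{proof}

It makes no difference whether witnesses are taken to be algebras or
games. A \emph{general concurrent game} on $W$ has an action set $U$
and, at each state, an outcome set for each profile in $U^N$.
Profiles with a nonempty outcome set are \emph{available}. A coalition
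\emph{guarantees} $X$ at a state if it has a joint action that
extends to an available profile and all of whose extensions have their
outcomes in $X$. The \emph{complex algebra} of the game is given by
\eqref{eq:statewise}, with $E_s(C)$ the family of sets that $C$
guarantees at $s$. Representation theorems for such games are studied
in \cite{ChenJuAgotnes2026}; we need only the following simple one.

\begin{lemma}[Realization]\label{lem:realization}
Every coalition algebra on $\setP(W)$ satisfying Ser is the complex
algebra of a finite general concurrent game on $W$.
\end{lemma}
\begin{proof}
Let $U=\{*\}\cup(\setP(N)\times\setP(W))$, and fix a state with
effectivity function $E$ and range $R$. For $C\ne\varnothing$,
$X\in E(C)$ with $X\subseteq R$, and $B\subseteq C$, let
$\pi(C,X,B)$ be the profile in which the members of $B$ play $(C,X)$
and everyone else plays $*$. Its outcome set is $X$ if $B=C$, and
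$R$ otherwise. No other profile is available.

The empty coalition guarantees $R$. A nonempty coalition $C$
guarantees $Y\in E(C)$ by having all its members play $(C,Y\cap R)$.
Conversely, a joint action of $D$ that extends to $\pi(C,X,B)$ also
extends to $\pi(C,X,B\cap D)$. The outcome set of the latter is
either $R$, or $X$ with $C\subseteq D$. In both cases it lies in
$E(D)$, and so does every set that the joint action guarantees.
\end{proof}

\section{Three-valued games and the growth constants}\label{sec:constants}

A \emph{worth function} is a monotone map
$v:\setP(N)\to\{0,\half,1\}$. We write
\[
H(v)=\{C\subseteq N:v(C)=\half\}.
\]
The function $v$ is \emph{superadditive} if
$v(C\cup D)\ge v(C)+v(D)$ for all disjoint $C,D$. We call it
\emph{saturating} if it has the weaker property that $v(C\cup D)=1$
whenever $C,D$ are disjoint and both have positive worth. In either
case $H(v)$ is partition-free.

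\begin{definition}
Let $q(k)$ be the maximum of $|H(v)|$ over all superadditive worth
functions on $N$, and put
\[
c_\varnothing=2^k-1,\qquad c_{\{\Det\}}=2^k-2,\qquad
c_{\{\IA\}}=c_{\{\IA,\Det\}}=q(k).
\]
\end{definition}

The upper bound will produce saturating functions, whereas the lower
bound needs a superadditive one with $v(N)=1$. The next lemma shows
that the two requirements lead to the same maximum.

\begin{lemma}[Normalization]\label{lem:normalization}
Every saturating worth function $v$ has $|H(v)|\le q(k)$. Equality
holds for some superadditive $v$ with $v(N)=1$.
\end{lemma}
\begin{proof}
Given a saturating $v$, define the worth function
\[
v'(C)=\min\{v(C),\,1-v(N\setminus C)\}.
\]
On a pair of complementary coalitions, this changes the values
$(\half,1)$ to $(0,\half)$ and $(1,1)$ to $(0,0)$, and leaves
pairs of sum at most $1$ unchanged. Hence $|H(v')|=|H(v)|$.

To see that $v'$ is superadditive, let $C,D$ be disjoint. By
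monotonicity we may assume $v'(C),v'(D)>0$. Then
$v'(C)\le1-v(D)\le\half$, and likewise $v'(D)\le\half$. Put
$B=N\setminus(C\cup D)$. If $v(B)>0$, saturation would give
$v(B\cup D)=1$ and hence $v'(C)=0$. So $v(B)=0$. Since
$v(C\cup D)=1$, we obtain $v'(C\cup D)=1$, as required.

For the second assertion, take a superadditive $v$ with
$|H(v)|=q(k)$. If $v(N)<1$, then $H(v)$ contains no complementary
pair, so $q(k)\le2^{k-1}$. In that case the function
$C\mapsto\half|C\cap\{a,b\}|$, for distinct agents $a,b$, also
attains the maximum, and it has value $1$ at $N$.
\end{proof}

Put $m=\lfloor k/3\rfloor$ and
$\mathcal H=\{C\subseteq N:m+1\le|C|\le2m+1\}$. In the next theorem,
the bound for $k=3m+1$ is due to Kleitman \cite{Kleitman1968}. For
the other cases and the extremal families, see Frankl and Kupavskii
\cite[Section~1, Theorems~1--3]{FranklKupavskii2019}.

\begin{theorem}[Kleitman; Frankl and Kupavskii]\label{thm:KFK}
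Suppose that $k=3m+1\ge4$ or $k\ge18$. Every partition-free family of
subsets of $N$ has at most $|\mathcal H|$ members. Apart from
$\mathcal H$, the only families attaining this bound are the
following, where $x\in N$:
\begin{enumerate}
\item for $k=3m$, the family obtained from $\mathcal H$ by adding the
$m$-sets containing $x$ and deleting the $(2m+1)$-sets containing $x$;
\item for $k=3m+2$, the family $\{C:m+1\le|C\setminus\{x\}|\le2m+1\}$.
\end{enumerate}
\end{theorem}

\begin{proposition}[The value of $q(k)$]\label{prop:q}
For every $k\ge2$,
\[
q(k)\ge\sum_{j=m+1}^{2m+1}\binom kj,
\]
with equality if $k\le3$, $k\equiv1\pmod3$, or $k\ge18$. Moreover,
$q(k)<2^k-2$ for all $k\ge3$.
\end{proposition}
\begin{proof}
Since $k<3(m+1)$, the formula $v(C)=\half\lfloor|C|/(m+1)\rfloor$
defines a superadditive worth function, and $H(v)=\mathcal H$. This
gives the inequality. Theorem~\ref{thm:KFK} gives equality in its
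range.

Now take a superadditive $v$ with $|H(v)|=q(k)$ and $v(N)=1$. Then
$H(v)$ omits $\varnothing$ and $N$, which settles $k=2$. For
$k\ge3$ it also omits one of $\{a\},\{b\},\{a,b\}$, so
$q(k)<2^k-2$. Finally, if $k=3$ and $H(v)$ contains $j$
singletons, then it contains at most $3-\binom j2$ pairs, and
$j+3-\binom j2\le4$.
\end{proof}

\section{The upper bound: containers and random chains}\label{sec:upper}

From now on $n$ is large in terms of $k$. Put
\[
h=\lfloor n/2\rfloor,\qquad w=\lceil n^{2/3}\rceil,\qquad
\xi_n=n^{-1/4}\log n.
\]
Order $W$ uniformly at random, and let $Z_j$ consist of the first $j$
elements. We call $(Z_j)_{j\le n}$ the \emph{random chain}, and
abbreviate $Z^-=Z_{h-w}$ and $Z^+=Z_{h+w}$. For an upset
$\mathcal F$ and an effectivity function $E$, define
\[
\theta(\mathcal F)=\Pr[Z^-\notin\mathcal F,\ Z^+\in\mathcal F],
\qquad
\Theta(E)=\sum_{C\subseteq N}\theta(E(C)).
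\]
Thus $\theta(\mathcal F)$ is the probability that the chain enters
$\mathcal F$ near its middle. We first show that an upset can be
described with about $\theta(\mathcal F)M_n$ bits, and then bound
$\Theta(E)$.

\begin{lemma}[Weighted count of upsets]\label{lem:containers}
Uniformly for $0\le t\le1$, the number of upsets $\mathcal F$ with
$\theta(\mathcal F)\le t$ is at most $2^{(t+O(\xi_n))M_n}$.
\end{lemma}
\begin{proof}
An \emph{upper cover} of $X$ is a set obtained by adding one element
to $X$. Put $d=\lceil n^{3/4}\rceil$ and $\delta=3d/n$. Every set of
size at most $h+w$ has at least $n/3$ upper covers. Let $\mathcal I$
be the family of sets $X$ with $h-w<|X|<h+w$. By Hoeffding's
inequality, at most $2^{n+1}\exp(-2(w-1)^2/n)=O(\xi_nM_n)$ sets lie
outside $\mathcal I$. Here and below we use $2^n=O(\sqrt n\,M_n)$.

Fix $\mathcal F$ with $\theta(\mathcal F)\le t$. We build a subfamily
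$\mathcal T\subseteq\mathcal F$, initially empty, and write
$\mathcal G$ for the upset that it generates. As long as some
$X\in\mathcal F$ has at least $d$ upper covers outside $\mathcal G$,
add such an $X$ to $\mathcal T$. Each step adds at least $d$ sets to
$\mathcal G$, so the process stops with $|\mathcal T|\le2^n/d$. The
number of possible final families $\mathcal T$ is therefore at most
\begin{equation}\label{eq:fingerprints}
\sum_{i\le2^n/d}\binom{2^n}i\le(3d)^{2^n/d}=2^{O(\xi_nM_n)}.
\end{equation}
Let $\mathcal Q$ consist of the sets in
$\mathcal I\setminus\mathcal G$ that have fewer than $d$ upper covers
outside $\mathcal G$. It depends only on $\mathcal T$, and the
stopping rule gives
\[
\mathcal G\subseteq\mathcal F,\qquad
\mathcal F\cap\mathcal I\subseteq\mathcal G\cup\mathcal Q.
\]
So $\mathcal F$ is determined by $\mathcal T$,
$\mathcal F\cap\mathcal Q$, and $\mathcal F\setminus\mathcal I$.

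It remains to bound $|\mathcal Q|$. For $X\in\mathcal Q$, consider
the event that $X$ is the last set of the random chain outside
$\mathcal G$. The chain passes through $X$ with probability at least
$1/M_n$, and given this, its next set lies in $\mathcal G$ with
probability at least $1-\delta$. These events are pairwise disjoint,
and each implies that $Z_{h-w+1}\notin\mathcal G$ and
$Z^+\in\mathcal F$. Distinguishing whether $Z^-\in\mathcal F$, we get
\[
\frac{(1-\delta)|\mathcal Q|}{M_n}
\le\theta(\mathcal F)
+\Pr[Z^-\in\mathcal F,\ Z_{h-w+1}\notin\mathcal G]
\le t+\delta,
\]
where the last step uses the stopping rule again. Hence
$|\mathcal Q|\le(t+O(n^{-1/4}))M_n$ for every $\mathcal T$ that
arises. Multiplying \eqref{eq:fingerprints} by the numbers of choices
for $\mathcal F\cap\mathcal Q$ and $\mathcal F\setminus\mathcal I$
proves the lemma.
\end{proof}

\begin{corollary}\label{cor:Theta}
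Uniformly for $0\le t\le2^k$, at most $2^{(t+O(\xi_n))M_n}$
effectivity functions on $W$ have $\Theta(E)\le t$.
\end{corollary}
\begin{proof}
Round each $\theta(E(C))$ up to a multiple $t_C$ of $1/n$. There are
at most $(n+1)^{2^k}$ resulting vectors, each with
$\sum_Ct_C\le t+2^k/n$. For each vector, apply
Lemma~\ref{lem:containers} to every coalition and multiply.
\end{proof}

An effectivity function $E$ and the random chain together define a
random worth function
\[
v_E(C)=
\begin{cases}
1&\text{if }Z^-\in E(C),\\
\half&\text{if }Z^-\notin E(C)\text{ and }Z^+\in E(C),\\
0&\text{if }Z^+\notin E(C).
\end{cases}
\]
By linearity of expectation,
\begin{equation}\label{eq:expectation}
\Theta(E)=\mathbb E\,|H(v_E)|.
\end{equation}

\begin{lemma}[The schemes along a random chain]\label{lem:chain}
Uniformly over all effectivity functions $E$ on $W$, each of the
following holds with probability $1-O(n^{-1/3})$:
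\begin{enumerate}
\item $\varnothing\notin H(v_E)$;
\item $N\notin H(v_E)$, provided that $E$ satisfies Det;
\item $v_E$ is saturating, provided that $E$ satisfies IA.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $r=\lfloor n/(4w)\rfloor$, so that $1/r=O(n^{-1/3})$. Suppose
that $\mathcal F$ and $\mathcal F'$ are families such that the
intersection of any two members of $\mathcal F$ lies in
$\mathcal F'$. We claim that
\begin{equation}\label{eq:petals}
\Pr[Z^+\in\mathcal F,\ Z^-\notin\mathcal F']\le1/r.
\end{equation}
Condition on $Z^-=Z$, where $Z\notin\mathcal F'$. Since
$|W\setminus Z|\ge n/2\ge2wr$, we can choose a uniformly random
sequence $A_1,\dots,A_r$ of pairwise disjoint $2w$-element subsets of
$W\setminus Z$. Each $Z\cup A_i$ has the conditional distribution of
$Z^+$. Any two of these sets intersect in $Z$, so at most one of them
lies in $\mathcal F$. Taking expectations proves \eqref{eq:petals}.

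For (i), take $\mathcal F=\mathcal F'=E(\varnothing)$. For (iii),
let $C,D$ be disjoint. By IA we may take
$\mathcal F=E(C)\cap E(D)$ and $\mathcal F'=E(C\cup D)$. The event in
\eqref{eq:petals} then says that $v_E(C),v_E(D)>0$ and
$v_E(C\cup D)<1$. Sum over the $3^k$ ordered pairs of disjoint
coalitions.

For (ii), let $R$ be the range of $E$, which is nonempty. Under Det,
$N\in H(v_E)$ means that the first element of $R$ in the random order
occupies a position in $(h-w,h+w]$. It occupies position $i$ with
probability $\binom{n-i}{|R|-1}/\binom n{|R|}$, which is
nonincreasing in $i$. The event therefore has probability at most
$2w/(h+w)=O(n^{-1/3})$.
\end{proof}

\begin{proposition}[Upper bounds]\label{prop:upper}
For every $\Sigma\subseteq\{\IA,\Det\}$,
\[
\log e_\Sigma(n)\le(c_\Sigma+O(\xi_n))M_n.
\]
If $\Sigma\ne\{\IA,\Det\}$, then
$\log\co_\Sigma(n)\le(c_\Sigma+O(\xi_n))\,nM_n$.
\end{proposition}
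\begin{proof}
Let $E$ satisfy $\Sigma$. By Lemmas~\ref{lem:chain}
and~\ref{lem:normalization}, $|H(v_E)|\le c_\Sigma$ with probability
$1-O(n^{-1/3})$. As $|H(v_E)|\le2^k$ always, \eqref{eq:expectation}
gives $\Theta(E)\le c_\Sigma+O(n^{-1/3})$. The first bound now follows
from Corollary~\ref{cor:Theta}. A coatom is determined by any of its
witnesses, so Lemma~\ref{lem:statewise} gives
$\co_\Sigma(n)\le e_\Sigma(n)^n$.
\end{proof}

\section{The lower bound: critical algebras with free layers}\label{sec:lower}

For each $\Sigma\subseteq\{\IA,\Det\}$ we fix a worth function $v$ with
$v(\varnothing)=0$ and $|H(v)|=c_\Sigma$. If $\Sigma=\varnothing$,
every nonempty coalition has worth $\half$. If $\Sigma=\{\Det\}$, the
same holds except that $v(N)=1$. If $\IA\in\Sigma$, we take a
superadditive $v$ with $v(N)=1$ from Lemma~\ref{lem:normalization}.
Put
\[
g=\lceil\log n\rceil,\qquad
\setP^+=\setP(W)\setminus\{\varnothing\}.
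\]

\subsection{One free layer for each coalition of worth one half}

\begin{construction}[Layered effectivity functions]\label{con:layered}
Fix a set $A\subseteq W$ of size $g$, called the \emph{address}. For
$C\in H(v)$, put $t_C=h+k+1-|C|$ and choose any family
$\mathcal S_C$ of $t_C$-element subsets of $W$ that meet $A$. Define
\[
E(C)=
\begin{cases}
\{W\}&\text{if }v(C)=0,\\
\mathcal S_C\cup\{X:|X|>t_C,\ X\cap A\ne\varnothing\}
 &\text{if }v(C)=\half,\\
\setP^+&\text{if }v(C)=1.
\end{cases}
\]
\end{construction}

The address will later distinguish one state from another. Since
$t_C\ge h+1$, we have
\begin{equation}\label{eq:majority}
|X|>n/2\qquad\text{whenever }C\in H(v)\text{ and }X\in E(C).
\end{equation}

\begin{lemma}\label{lem:layered}
For each address, Construction~\ref{con:layered} yields at least
$2^{(c_\Sigma-O(1/n))M_n}$ distinct effectivity functions. All have
range $W$ and satisfy $\Sigma$.
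\end{lemma}
\begin{proof}
Every $E(C)$ is an upset containing $W$ and omitting $\varnothing$,
and $E(\varnothing)=\{W\}$. If $C\subsetneq D$ both lie in $H(v)$,
then $t_C>t_D$, so $E(C)\subseteq E(D)$. In the other cases this
inclusion follows from the monotonicity of $v$. Thus $E$ is an
effectivity function with range $W$.

If $\Det\in\Sigma$, then $v(N)=1$, so $E$ satisfies Det. Suppose
$\IA\in\Sigma$, and let $X\in E(C)$ and $Y\in E(D)$ with $C,D$
disjoint. If $v(C)=0$, then $X\cap Y=Y\in E(C\cup D)$, and the case
$v(D)=0$ is symmetric. Otherwise superadditivity forces
$v(C)=v(D)=\half$ and $v(C\cup D)=1$. By \eqref{eq:majority},
$X\cap Y$ is nonempty, so it lies in $E(C\cup D)$.

Different choices of the families $\mathcal S_C$ give different
functions. As $t_C\ge n/2$, a random $t_C$-set misses $A$ with
probability at most $2^{-g}\le1/n$. As $t_C\le h+k$, we have
$\binom n{t_C}=(1-O(1/n))M_n$. So each of the $c_\Sigma$ families
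$\mathcal S_C$ is an arbitrary subfamily of a family with
$(1-O(1/n))M_n$ members.
\end{proof}

\begin{theorem}[The number of effectivity functions]\label{thm:dedekind}
For every fixed $k\ge2$ and every $\Sigma\subseteq\{\IA,\Det\}$,
\[
\log e_\Sigma(n)=\bigl(c_\Sigma+O(n^{-1/4}\log n)\bigr)M_n.
\]
In particular, there are $2^{(q(k)+o(1))M_n}$ playable effectivity
functions on $W$. Both estimates remain true if the range is required
to be all of $W$.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:upper} with Lemma~\ref{lem:layered}.
\end{proof}

\subsection{Forcing criticality with a few control states}

We now place layered functions at all but $2g$ states. The remaining
states make the algebra critical, whatever the free layers contain.

\begin{construction}[Critical algebras]\label{con:critical}
Let $\Sigma\subsetneq\{\IA,\Det\}$. For each of our choices of $v$
there is a coalition $P\in H(v)$ with $\varnothing\ne P\ne N$. Fix
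such a $P$, and agents $a\in P$ and $b\notin P$. Choose a set
$G=\{z_0,\dots,z_{2g-1}\}\subseteq W$ of $2g$ \emph{control states}.
Since $\binom{2g}g\ge2^g\ge n$, we can assign pairwise distinct
$g$-element sets $A_s\subseteq G$ to the states $s\in W\setminus G$.
Define effectivity functions as follows.
\begin{enumerate}
\item For $s\notin G$, let $E_s$ be any function from
Construction~\ref{con:layered} with address $A_s$.
\item Let $E_{z_0}(C)=\setP^+$ if $a\in C$, and $E_{z_0}(C)=\{W\}$
otherwise.
\item For $1\le i<2g$, let $E_{z_i}(\varnothing)=\{W\}$,
$E_{z_i}(N)=\setP^+$, and
\[
E_{z_i}(C)=\{X:z_{i-1}\in X\}\qquad(\varnothing\ne C\ne N).
\]
\item If $\Det\notin\Sigma$, change $E_{z_1}(N)$ to $\{X:z_0\in X\}$.
\item If $\IA\notin\Sigma$, change $E_{z_2}(C)$ to $\setP^+$ for
every $C$ containing $b$.
\end{enumerate}
Let $\mathbf A$ be the algebra defined by \eqref{eq:statewise}.
\end{construction}

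\begin{proposition}\label{prop:critical}
Every algebra $\mathbf A$ from Construction~\ref{con:critical} is
simple, and $\{\varnothing,W\}$ is its only proper subalgebra. The
logic $\CL\cap\Th(\mathbf A)$ is a serial coatom of kind $\Sigma$.
\end{proposition}
\begin{proof}
\emph{Step 1: the schemes.}
All the $E_s$ are effectivity functions with range $W$. Those in (i)
satisfy $\Sigma$, and those in (ii) and (iii) satisfy Det. The
function in (ii) satisfies IA because at most one of two disjoint
coalitions contains $a$. Those in (iii) satisfy IA because two
disjoint nonempty coalitions are both proper, so the sets they
guarantee share the point $z_{i-1}$. Change (iv) destroys Det and
preserves IA for the same reason. Change (v) preserves Det and
destroys IA, since at $z_2$ agent $a$ now guarantees $\{z_1\}$ and
agent $b$ guarantees $\{z_0\}$. By Lemma~\ref{lem:statewise},
$\mathbf A$ satisfies Ser and exactly those of IA and Det that lie
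in $\Sigma$.

\emph{Step 2: simplicity.}
Since every range is $W$, we have $f_\varnothing(W)=W$ and
$f_\varnothing(X)=\varnothing$ for $X\ne W$. A congruence other than
the identity relates $W$ to some $X\ne W$. Applying $f_\varnothing$,
it relates $W$ to $\varnothing$, and so it is universal.

\emph{Step 3: subalgebras.}
Let a subalgebra contain a set $X$ with $\varnothing\ne X\ne W$.
Neither (iv) nor (v) affects the coalition $P$. For $s\ne z_0$, any
two members of $E_s(P)$ intersect, by (iii) or by
\eqref{eq:majority}. On the other hand, $E_{z_0}(P)=\setP^+$. Hence
\[
f_P(X)\cap f_P(W\setminus X)=\{z_0\}.
\]
Next, $f_P(\{z_{i-1}\})=\{z_0,z_i\}$ for $1\le i<2g$. By induction
the subalgebra contains every $\{z_i\}$, and hence every subset of
$G$. Finally, let $s,s'\notin G$. The set $W\setminus A_s$ has
$n-g>t_P$ elements, and it meets $A_{s'}$ exactly when $s'\ne s$.
Therefore
\[
(W\setminus G)\setminus f_P(W\setminus A_s)=\{s\}.
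\]
The subalgebra thus contains all singletons and equals $\mathbf A$.

On $\{\varnothing,W\}$ every $f_C$ is the identity, so this subalgebra
is classical. Lemma~\ref{lem:WD} and Step~1 complete the proof.
\end{proof}

\begin{theorem}[The growth of the serial coatoms]\label{thm:coatoms}
For every fixed $k\ge2$ and every kind $\Sigma\subsetneq\{\IA,\Det\}$,
\[
\log\co_\Sigma(n)
=\bigl(c_\Sigma+O(n^{-1/4}\log n)\bigr)\,
n\binom n{\lfloor n/2\rfloor}.
\]
The same estimate holds if we count only the coatoms of order $n$
witnessed by an $n$-state game whose complex algebra is simple and has
no proper subalgebra with more than two elements.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. By
Lemma~\ref{lem:layered}, Construction~\ref{con:critical} produces at
least $2^{(n-2g)(c_\Sigma-O(1/n))M_n}$ algebras on $\setP(W)$. They
are complex algebras of games by Lemma~\ref{lem:realization}. An
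isomorphism between two of them is induced by a permutation of $W$, so
each isomorphism class contains at most $n!$ of them.
Proposition~\ref{prop:critical} and Lemma~\ref{lem:WD} therefore give
at least
\[
2^{(c_\Sigma-O(n^{-1}\log n))\,nM_n}
\]
distinct coatoms of kind $\Sigma$ with witnesses of the stated form.
Since $M_{n-1}=(\half+o(1))M_n$, Proposition~\ref{prop:upper} shows
that at most $2^{(c_\Sigma/2+o(1))nM_n}$ coatoms of this kind have
order less than $n$. Discarding them does not affect the estimate.
\end{proof}

We say that \emph{almost all} members of a class depending on $n$ have
a property if the proportion having it tends to $1$.

\begin{corollary}[Frequencies, axioms, and actions]\label{cor:size}
Fix $k\ge2$, $\varepsilon>0$, and an encoding of finite sets of
formulas by binary strings.
\begin{enumerate}
\item Almost all serial coatoms of order $n$ omit both IA and Det. If
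$k\ge3$, almost all of the others contain Det.
\item Almost all coatoms of kind $\Sigma$ and order $n$ have no
axiomatization over \MCL\ of at most $(c_\Sigma-\varepsilon)nM_n$ bits.
\item For almost all coatoms of kind $\Sigma$ and order $n$, every
$n$-state game witnessing the coatom has more than $(M_n/n)^{1/k}$
actions.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), compare the constants in Theorem~\ref{thm:coatoms}, using
Proposition~\ref{prop:q}. For (ii), there are fewer than $2^{j+1}$
binary strings of length at most $j$. For (iii), put
$j=\lfloor(M_n/n)^{1/k}\rfloor$. A game with at most $j$ actions can
be padded with unavailable actions to have exactly $j$. There are
$2^{n^2j^k}\le2^{nM_n}$ games on $W$ with a given set of $j$ actions,
whereas $c_\Sigma\ge2$.
\end{proof}

\section{Typical effectivity functions: a law of thirds}\label{sec:thirds}

In this section we assume that $k=3m+1\ge4$ or $k\ge18$, so that
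Theorem~\ref{thm:KFK} applies. Put
\[
(\ell,u)=
\begin{cases}
(m+1,\,2m)&\text{if }k=3m,\\
(m+1,\,2m+1)&\text{if }k=3m+1,\\
(m+2,\,2m+1)&\text{if }k=3m+2,
\end{cases}
\]
and call a coalition \emph{middle} if $\ell\le|C|\le u$. By
Theorem~\ref{thm:KFK} and Proposition~\ref{prop:q}, every
partition-free family of size $q(k)$ contains all middle coalitions.

For an effectivity function $E$, let $\mu_j(C)=\Pr[Z_j\in E(C)]$.
This is the proportion of $j$-element sets that $C$ guarantees, and it
is nondecreasing in $j$. The \emph{veto power} of $C$ is
\[
\nu_E(C)=\frac1n\sum_{j=0}^{n-1}\mu_j(C).
\]
Equivalently, $n\nu_E(C)$ is the expected length of the longest final
segment of the random order whose complement lies in $E(C)$. We call
$E$ \emph{$\varepsilon$-typical} if
\begin{align*}
\nu_E(C)&\le\varepsilon&&\text{whenever }|C|\le u-\ell,\\
|\nu_E(C)-\half|&\le\varepsilon&&\text{whenever }\ell\le|C|\le u,\\
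\nu_E(C)&\ge1-\varepsilon&&\text{whenever }|C|\ge2\ell.
\end{align*}
For $k=3m+1$ these cases cover all coalitions. They leave out the
sizes $m$ and $2m+1$ if $k=3m$, and the sizes $m$, $m+1$, $2m+2$,
and $2m+3$ if $k=3m+2$.

\begin{lemma}[Few functions are atypical]\label{lem:atypical}
For fixed $0<\varepsilon<1$, at most
$2^{(q(k)-\varepsilon/3+o(1))M_n}$ effectivity functions on $W$
satisfy IA and are not $\varepsilon$-typical.
\end{lemma}
\begin{proof}
Put $\gamma=\varepsilon/3$, let $E$ satisfy IA, and let $C$ be a
middle coalition. If $v_E$ is saturating and $C\notin H(v_E)$, then
$|H(v_E)|\le q(k)-1$. Since $C\notin H(v_E)$ has probability
$1-\theta(E(C))$, Lemma~\ref{lem:chain} and \eqref{eq:expectation}
give
\[
\Theta(E)\le q(k)-\bigl(1-\theta(E(C))\bigr)+O(n^{-1/3}).
\]
By Corollary~\ref{cor:Theta}, at most $2^{(q(k)-\gamma+o(1))M_n}$ such
functions have $\theta(E(C))<1-\gamma$ for some middle $C$. We show
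that all the others are $\varepsilon$-typical when $n$ is large.

For these functions $\mu_{h+w}(C)-\mu_{h-w}(C)\ge1-\gamma$, and hence
\begin{equation}\label{eq:sharp}
\mu_{h-w}(C)\le\gamma,\qquad\mu_{h+w}(C)\ge1-\gamma
\qquad\text{for every middle }C.
\end{equation}
As $w=o(n)$, this gives $|\nu_E(C)-\half|\le\gamma+o(1)$ for middle
coalitions.

For the remaining sizes, let $C,D$ be disjoint and let $i,j\le n$
satisfy $i+j\ge n$. Choose a uniformly random pair $(X,Y)$ with
$|X|=i$, $|Y|=j$, and $X\cup Y=W$. Each of $X$, $Y$, and $X\cap Y$ is
uniformly distributed among the sets of its size, so IA gives
\begin{equation}\label{eq:layers}
\mu_{i+j-n}(C\cup D)\ge\mu_i(C)+\mu_j(D)-1.
\end{equation}
A coalition $B$ with $|B|\ge2\ell$ contains two disjoint middle
coalitions. Applying \eqref{eq:layers} to them with $i=j=h+w$, and
using monotonicity, we obtain $\mu_{2w}(B)\ge1-2\gamma$. Thus
$\nu_E(B)\ge1-2\gamma-o(1)$.

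If $|C|\le u-\ell$, choose $D$ disjoint from $C$ with $|D|=\ell$.
Both $D$ and $C\cup D$ are middle. With $i=n-2w$ and $j=h+w$,
\eqref{eq:layers} and \eqref{eq:sharp} give
$\mu_{n-2w}(C)\le2\gamma$. Thus $\nu_E(C)\le2\gamma+o(1)$.
\end{proof}

\begin{theorem}[A law of thirds]\label{thm:thirds}
Suppose that $k=3m+1\ge4$ or $k\ge18$, and fix $0<\varepsilon<1$.
For all sufficiently large $n$:
\begin{enumerate}
\item all but a proportion of at most $2^{-\varepsilon M_n/4}$ of the
playable effectivity functions on $W$ are $\varepsilon$-typical;
\item for all but a proportion of at most $2^{-\varepsilon^2nM_n/4}$
of the coatoms of kind $\{\IA\}$ and order $n$, every $n$-state
witness has an $\varepsilon$-typical effectivity function at more than
$(1-\varepsilon)n$ of its states.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), divide the bound of Lemma~\ref{lem:atypical} by the count in
Theorem~\ref{thm:dedekind}. For (ii), consider the families
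$(E_s)_{s\in W}$ satisfying IA with at least $\varepsilon n$ atypical
members. Each is obtained by choosing $\lceil\varepsilon n\rceil$
states, atypical functions at those states, and arbitrary functions
satisfying IA elsewhere. By Lemma~\ref{lem:atypical} and
Proposition~\ref{prop:upper}, their number is at most
\[
2^n\cdot2^{(q(k)-\varepsilon^2/3+o(1))\,nM_n}.
\]
Each family witnesses at most one coatom. Now divide by the count in
Theorem~\ref{thm:coatoms}.
\end{proof}

\section{Counting coatoms: scope and further problems}\label{sec:scope}

Theorem~\ref{thm:coatoms} gives a quantitative response to the
classification question in \cite[Problem~7.2]{WangDou2026}. Any
complete system of invariants for the simple critical algebras of kind
$\Sigma$ with $n$ states needs $(c_\Sigma-o(1))nM_n$ bits for almost
all of them. To first order, this is the number of bits needed for an
arbitrary serial $n$-state algebra satisfying $\Sigma$. The constants
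also compare the two schemes. Without independence, determinism
removes exactly one free layer at each state. With independence, it
has no first-order cost.

These conclusions concern coatoms with finite witnesses and a fixed
number of agents. They do not determine the cardinality of the set of
all coatoms, and Corollary~\ref{cor:size}(ii) does not assert that a
finite axiomatization exists. For
$k\in\{5,6,8,9,11,12,14,15,17\}$, Theorems~\ref{thm:dedekind}
and~\ref{thm:coatoms} hold with $q(k)$ given by its definition as a
finite maximum, which we have not evaluated.

\begin{problem}[The second term]
Our lower bound for $M_n^{-1}\log e_\Sigma(n)$ has error $O(1/n)$,
while the upper bound has error $O(n^{-1/4}\log n)$. Find the second
term for playable functions. For $k=2$, where
$c_{\{\IA\}}=c_{\{\Det\}}=2$, decide which of these two kinds of
coatom is more numerous.
\end{problem}

\begin{problem}[The boundary coalitions]
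For $k\ge18$ with $k\not\equiv1\pmod3$, several partition-free
families have the maximum size. Which of them governs a typical
playable function? In particular, what are the typical veto powers at
the coalition sizes left out of Theorem~\ref{thm:thirds}?
\end{problem}

\end{document}
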